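\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Optimal tests of linear hypotheses on multiple precision matrices: two populations versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tests of the hypothesis that a given linear combination of $K$ Gaussian precision matrices is zero, from $n$ observations of dimension $p$ in each population. Alternatives are measured in the Frobenius norm divided by $\sqrt p$. For two populations the minimax separation is $n^{-1/2}$, whatever the dimension and however dense the graphs. We prove that this fails for every linear combination of three or more populations. For graphs of degree $d$ in high dimension, the separation is $n^{-1/2}+d\log p/n$, up to a factor $\sqrt{\log p}$ in the second term. The upper bound comes from a de-biased statistic, for which we give a central limit theorem, and from an oracle inequality in the Schatten $4$-norm. Without sparsity, the sample size needed at a fixed separation $\eps$ has exact order $p^{1-2/m(\eps)}$, apart from a sequence of threshold values of $\eps$. The integer $m(\eps)$ grows like $\log(1/\eps)$, with a constant that we determine. Consequently, the only systems of contrasts that can be tested at a dimension-free rate are those asserting that certain populations are equal.
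\end{abstract}

\end{frontmatter}

\section{Introduction}

A Gaussian graphical model describes $p$ variables through their precision matrix $\Theta=\Sigma^{-1}$. Two variables are joined when the corresponding entry of $\Theta$ is non-zero, that is, when they remain dependent after conditioning on the others. If the same variables are recorded in $K$ populations, the usual questions of the analysis of variance become linear hypotheses on precision matrices,
\begin{equation}\label{null}
H_0:\ a_1\Theta^{[1]}+\dots+a_K\Theta^{[K]}=0 .
\end{equation}
For $K=2$, this says that two networks are equal up to a known factor. For $a=(1,-2,1)$, it says that a network changes linearly with a dose. For $a=(1,-1,-1,1)$, it says that two treatments change the network additively.

For a single sparse precision matrix, the optimal rates are well understood. Cai et al. \cite{CLZ} found them for estimation in the Frobenius and spectral norms. Jankov\'a and van de Geer \cite{JvdG} removed the bias of the graphical lasso and obtained normal limits for its entries. Ren et al. \cite{Ren} proved that the minimax rate for one entry is $n^{-1/2}+d\log p/n$, where $d$ is the maximal degree.

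For several populations, Danaher et al. \cite{DWW} introduced the fused graphical lasso. Two-sample tests were developed by Xia et al. \cite{XCC} for sparse graphs, and by Zhu and Bradic \cite{ZB} and Kim et al. \cite{KLK} in settings that allow dense graphs. Zhang et al. \cite{ZBLY} de-biased the fused graphical lasso and tested one entry of a general linear combination, assuming $s\sqrt d=o(\sqrt n/\log p)$, where $s$ counts all the edges of a graph. Bhowal et al. \cite{BPBD} treated the group graphical lasso in a related way. The simulations in \cite{ZBLY} impose the whole matrix identity (\ref{null}), with two and with three populations, and some of them use dense matrices. This raises the question of when (\ref{null}) can be tested, and whether sparsity is needed at all.

For covariance matrices, sparsity is not needed. Li and Chen \cite{LC} tested equality of two covariance matrices with $p\gg n$, and Cai and Ma \cite{CM} found the optimal separation in the one-sample problem. Bai et al. \cite{BHWZ} and Mei et al. \cite{MWY} tested linear relations among many covariance matrices. When $K=2$, hypothesis (\ref{null}) is also linear in the covariance matrices and belongs to this theory. When $K\ge3$ it does not, and we know of no earlier optimality result.

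We show that the two cases are fundamentally different. With three or more populations, the rate $n^{-1/2}$ survives in high dimension only up to degree $\sqrt n$, apart from logarithms. Without sparsity, detecting a small fixed departure requires almost $p$ observations.

The sparse rate has the same form as that of Ren et al. \cite{Ren}, but neither bound follows from theirs. Summing their upper bound over the entries loses a factor $\sqrt p$. Their lower bound hides the weak neighbours of one node, whereas we must do so for a positive fraction of all nodes at once, while keeping every degree below $d$. In the dense case the closest work is by Kong and Valiant. In \cite{KV1} they showed, using a lower bound of Li et al. \cite{LNW}, that estimating the $m$th spectral moment of one covariance matrix takes order $p^{1-2/m}$ observations. In \cite{KV2} they obtained sample sizes of the form $p^{1-1/\log(1/\eps)}$ for the unexplained variance in regression. We borrow their use of trace estimates, polynomial approximation and moment matching. Here the moments of several non-commuting matrices must be matched while (\ref{null}) holds exactly.

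Section 2 contains the oracle inequality, the central limit theorem, and the optimal rates for sparse and dense matrices. Section 3 gives examples and states what is left open. The proofs are in the Appendix.

\section{Main results}

For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_\infty$ for the largest absolute entry, and $|||A|||_1$ for the largest absolute column sum. The Schatten $4$-norm is defined by $\|A\|_{S_4}^4=\tr\{(A^TA)^2\}$, and $\langle A,B\rangle=\tr(A^TB)$. The Euclidean norm of a vector is $|v|$. We assume $p\ge2$.

We observe independent vectors ${\bf x}^{[k]}_1,\dots,{\bf x}^{[k]}_n\sim\mathcal N(0,\Sigma^{[k]})$ for $k=1,\dots,K$, and put $\Theta^{[k]}=(\Sigma^{[k]})^{-1}$. The number $K$ and the non-zero coefficients $a_k$ are fixed. Let
\[
\Gamma=\sum_{k=1}^Ka_k\Theta^{[k]},\qquad \delta=\|\Gamma\|_F/\sqrt p .
\]
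The null hypothesis is empty unless the $a_k$ take both signs. After multiplying the observations of each population by a known constant, we may therefore assume that
\[
a_1+\dots+a_K=0,
\]
without changing $\Gamma$. The following conditions refer to these units.

\begin{condition}[Bounded eigenvalues]
For a fixed $L\in(0,1)$, the eigenvalues of every $\Theta^{[k]}$ lie in $[L,1/L]$.
\end{condition}

\begin{condition}[Bounded degree]
Every column of every $\Theta^{[k]}$ has at most $d$ non-zero off-diagonal entries, where $1\le d\le p$.
\end{condition}

Let $\mathcal G$ be the set of matrices satisfying both conditions. The choice $d=p$ imposes no sparsity. Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $a$ and $L$ unless stated otherwise.

\subsection{Oracle inequality}

De-biasing leaves a remainder that is quadratic in the error of the initial estimator. The Frobenius norm of this remainder is therefore governed by the Schatten $4$-norm of the error. We first bound that norm for a single population.

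\begin{thm}\label{oracle}
For every $A>0$ there is an estimator $\widehat\Theta\in\mathcal G$ such that, for every $\Theta\in\mathcal G$, with probability at least $1-p^{-A}$,
\[
\|\widehat\Theta-\Theta\|_{S_4}^4\le C_A\,\frac{p\,d^2\log^3p}{n^2}.
\]
\end{thm}

\begin{rmk}\label{interp}
The optimal Frobenius and spectral rates are $\sqrt{pd\log p/n}$ and $d\sqrt{\log p/n}$; see \cite{CLZ}. Interpolating between them gives only $pd^3\log^2p/n^2$. Theorem \ref{oracle} saves a factor $d/\log p$, which raises the admissible degree below from about $n^{1/3}$ to about $n^{1/2}$.
\end{rmk}

\subsection{Asymptotic property}

Let $n'=\lfloor n/2\rfloor$. If $K\ge3$, let $\widehat\Theta^{[k]}$ be the estimator of Theorem \ref{oracle} computed from the last $n-n'$ observations of population $k$. If $K=2$, simply take $\widehat\Theta^{[1]}=\widehat\Theta^{[2]}=I$. We apply the de-biasing formula of \cite{JvdG} to one observation at a time:
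\[
D_s=\sum_{k=1}^Ka_k\Big\{2\widehat\Theta^{[k]}-\widehat\Theta^{[k]}{\bf x}^{[k]}_s({\bf x}^{[k]}_s)^T\widehat\Theta^{[k]}\Big\},\qquad s=1,\dots,n'.
\]
The test statistic is
\[
T=\frac{\sum_{s<t}\langle D_s,D_t\rangle}{\big(\sum_{s<t}\langle D_s,D_t\rangle^2\big)^{1/2}} .
\]

\begin{thm}\label{clt}
Assume Conditions 1 and 2, and let $n,p\to\infty$. Suppose that either $K=2$ or $d=o(\sqrt n/\log^{3/2}p)$. Under $H_0$, we have $T\to_D\mathcal N(0,1)$. If $\sqrt n\,\delta\to\infty$, then $T\to\infty$ in probability.
\end{thm}

Rejecting when $T$ exceeds the upper $\alpha$-quantile of the standard normal law thus gives a test of asymptotic level $\alpha$. Neither an irrepresentability condition nor a separate bound on the total number of edges is required.

\subsection{Separation rate for sparse precision matrices}

Define the minimax risk by
\[
\mathcal R(n,p,d,\eps)=\inf_{\varphi}\Big\{\sup_{\delta=0}\E\varphi+\sup_{\delta\ge\eps}\E(1-\varphi)\Big\}.
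\]
Here $\varphi$ ranges over all tests, the suprema are over $\mathcal G^K$, and an empty supremum is zero. The minimax separation $\eps^*(n,p,d)$ is the infimum of the $\eps$ with $\mathcal R\le1/3$. Replacing $1/3$ by a smaller positive number changes only the constants below.

\begin{thm}\label{sparse}
(i) If $K=2$, then $\eps^*(n,p,d)\asymp n^{-1/2}$ for all $n,p,d$.

(ii) If $K\ge3$, then
\begin{equation}\label{rate}
c\Big(\frac1{\sqrt n}+\frac{d\log p}{n}\Big)\le\eps^*(n,p,d)\le C\Big(\frac1{\sqrt n}+\frac{d\log^{3/2}p}{n}\Big).
\end{equation}
The upper bound holds for all $n,p,d$. The lower bound holds when $\log^4p\le n$ and $d\le\min\{p^{1/5},\,n/\log^2p\}$.
\end{thm}

Part (i) is essentially known from covariance testing \cite{LC,CM} and is included for comparison. Part (ii) locates the amount of sparsity needed with more populations.

\begin{corollary}\label{threshold}
Let $K\ge3$, $n\to\infty$, $p\ge n^3$ and $\log^4p\le n$. If $d=O(\sqrt n/\log^{3/2}p)$, then $\eps^*\asymp n^{-1/2}$. If $d\log p/\sqrt n\to\infty$, then $\sqrt n\,\eps^*\to\infty$.
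\end{corollary}

\subsection{Sample size for dense precision matrices}

We now drop Condition 2. Let $n^*(p,\eps)$ be the smallest $n\ge1$ with $\mathcal R(n,p,p,\eps)\le1/3$. For $K=2$, Theorem \ref{sparse} shows that it is bounded in $p$.

By a \emph{tuple} we mean a list $\Sigma=(\Sigma^{[1]},\dots,\Sigma^{[K]})$ of covariance matrices of any common dimension $r$ that satisfies Condition 1. We write $\delta(\Sigma)=\|\Gamma\|_F/\sqrt r$, and call the tuple \emph{null} if $\delta(\Sigma)=0$. For a word $w=(w_1,\dots,w_\ell)$ in the letters $1,\dots,K$, put
\[
\tau_w(\Sigma)=r^{-1}\tr\big(\Sigma^{[w_1]}\cdots\Sigma^{[w_\ell]}\big).
\]
Let $\tau^{(m)}(\Sigma)$ be the vector of these moments over all words of length $1,\dots,m$. The largest departure that they cannot reveal is
\[
\eps_m=\sup\big\{\delta(\Sigma'):\ \tau^{(m)}(\Sigma')=\tau^{(m)}(\Sigma)\text{ for some null tuple }\Sigma\big\}.
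\]
This sequence is non-increasing and depends only on $a$ and $L$. Put
\[
m(\eps)=\min\{m\ge2:\eps_m<\eps\},\qquad q=\frac{1-L}{1+L}.
\]

\begin{thm}\label{dense}
Let $K\ge3$.

(i) For all $m\ge2$, we have $c\,m^{-5/2}q^{m/2}\le\eps_m\le Cq^{m/2}$.

(ii) For every $\eps>0$ that is not one of the numbers $\eps_m$,
\[
n^*(p,\eps)\asymp p^{1-2/m(\eps)}\qquad(p\to\infty),
\]
with constants depending also on $\eps$. If $n=o(p^{1-2/m(\eps)})$, the minimax risk tends to one.
\end{thm}

Since $n^*$ is monotone in $\eps$, it follows that the upper and lower limits of $\log n^*(p,\eps)/\log p$ as $p\to\infty$ are both
\begin{equation}\label{exponent}
1-(1+o(1))\frac{\log(1/q)}{\log(1/\eps)}\qquad(\eps\to0).
\end{equation}
In particular, if $n\le p^{1-\beta}$ for a fixed $\beta>0$, there is a fixed separation at which no test does asymptotically better than guessing.

These results classify all systems of contrasts. Let $\mathcal A$ be a non-zero matrix with $K$ columns whose rows sum to zero. Consider the hypothesis that (\ref{null}) holds for every row, and let $\delta^2$ be the sum over the rows of $\|\Gamma\|_F^2/p$.

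\begin{corollary}\label{systems}
If $\ker\mathcal A$ consists of the vectors that are constant on the blocks of a partition of $\{1,\dots,K\}$, then $\eps^*\asymp n^{-1/2}$ for all $n,p,d$. For every other $\mathcal A$, the conclusion of Theorem \ref{sparse}(ii) and formula (\ref{exponent}) hold. The constants depend on $\mathcal A$ and $L$.
\end{corollary}

\section{Examples}

We apply the results to the hypotheses simulated in \cite{ZBLY}, and to a factorial design.
\begin{itemize}
\item {\bf Equal Null and Linear Null.} The hypotheses $\Theta^{[2]}=\Theta^{[1]}$ and $\Theta^{[2]}=0.5\,\Theta^{[1]}$ have separation $n^{-1/2}$, even for complete graphs.
\item {\bf Three-sample Linear Null.} After rescaling the third population, $\Theta^{[3]}=0.6\,\Theta^{[1]}+0.9\,\Theta^{[2]}$ corresponds to $a=(0.6,0.9,-1.5)$. Its separation is given by (\ref{rate}), and its sample size without sparsity by Theorem \ref{dense}.
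\item {\bf Factorial design.} In a $2\times2$ design, the absence of any effect of one treatment consists of two equalities, and it can be tested at a dimension-free rate. The absence of interaction cannot.
\end{itemize}

Three points remain open. The bounds in (\ref{rate}) differ by a factor $\sqrt{\log p}$. The rate for degrees between $p^{1/5}$ and $p$ is not determined. Finally, the estimator of Theorem \ref{oracle} uses exhaustive search, and we report no simulations. An estimator having only the two rates in Remark \ref{interp} may be used in $T$ instead, but the second term of the upper bound is then $d^{3/2}\log p/n$.

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{oracle}}

We need a covering lemma, which we prove by Maurey's empirical method \cite{Pis}.

\begin{lem}\label{cover}
Let $0<\mu\le b/\sqrt{\log p}$. The symmetric $p\times p$ matrices with $|||\Delta|||_1\le b$ can be covered by $\exp\{Cp(b/\mu)^2\log p\}$ balls of radius $\mu$ in the spectral norm.
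\end{lem}

\begin{proof}
Let $h=c\mu^2/b$. Round each entry of $\Delta$ on or above the diagonal to one of the two adjacent multiples of $h$, independently and without bias. Call the resulting symmetric matrix $\widetilde\Delta$. The rounding errors are bounded by $h$, and their variances are at most $h|\Delta_{ij}|$.

A symmetric matrix with independent centered entries bounded by $h$, whose variances sum to at most $v$ in each row, has expected norm at most $C(\sqrt v+h\sqrt{\log p})$ \cite[Section 3]{BvH}. Hence $\E\|\widetilde\Delta-\Delta\|\le\mu/3$ if $c$ is small. Also $\E\sum_{i,j}|\widetilde\Delta_{ij}|\le pb$. By Markov's inequality, some outcome satisfies both $\|\widetilde\Delta-\Delta\|\le\mu$ and $\sum_{i,j}|\widetilde\Delta_{ij}|\le3pb$. At most $(2p^2+1)^{3pb/h}$ matrices with entries in $h\mathbb Z$ satisfy the second inequality.
\end{proof}

Put $\lambda=\sqrt{\log p/n}$. Constants may now depend on $A$. We may assume that $d\log p\le cn$ for a small $c$, since otherwise $\widehat\Theta=I$ suffices. Let $S_0$ and $S_1$ be the sample covariance matrices of the two halves of the sample. If one of the choices below is impossible, set $\widehat\Theta=I$.

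\emph{Step 1: a pilot estimator.} Choose $\widetilde\Theta\in\mathcal G$ with $\|S_0\widetilde\Theta-I\|_\infty\le C\lambda$. By Bernstein's inequality and the usual union bound over supports, the following two facts hold with probability at least $1-p^{-A}/2$. The matrix $\Theta$ satisfies the same constraint, and $v^TS_0v\ge L|v|^2/2$ for every $v$ with at most $2d+1$ non-zero entries. Each column $v$ of $\widetilde\Theta-\Theta$ then satisfies
\[
\frac{L\|v\|_1^2}{2(2d+1)}\le v^TS_0v\le2C\lambda\|v\|_1 .
\]
Thus, with $b=C'd\lambda$, the true covariance matrix $\Sigma$ belongs to
\[
\mathcal F=\{M^{-1}:\ M\in\mathcal G,\ |||M-\widetilde\Theta|||_1\le b\}.
\]
We condition on $S_0$ from now on.

\emph{Step 2: the final estimator.} We use a minimum distance construction in the spirit of Yatracos \cite{Yat}. For $0\le j\le J=\lceil\log_2p\rceil$, let
\[
\mu_j=2^{-j}b/\sqrt{\log p},\qquad t_j=C4^jp\log^2p .
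\]
Inversion is $L^{-2}$-Lipschitz on $\mathcal G$. By Lemma \ref{cover}, $\mathcal F$ therefore contains a $\mu_j$-net in the spectral norm with at most $e^{t_j}$ points. For each pair $F,F'$ in this net, form a matrix $B$ from $F-F'$ by setting to zero the eigenvalues of absolute value at most $4\mu_j$. Let $\mathcal B_j$ be the set of these matrices. Choose $\widehat\Sigma\in\mathcal F$ such that
\begin{equation}\label{feas}
|\langle B,S_1-\widehat\Sigma\rangle|\le C\big(\|B\|_F\sqrt{t_j/n}+t_j/n\big)\quad\text{for all }j\le J,\ B\in\mathcal B_j,
\end{equation}
and put $\widehat\Theta=\widehat\Sigma^{-1}$. We have $\|B\|\le1/L$. So, by Bernstein's inequality for Gaussian quadratic forms, $\Sigma$ violates a given constraint with probability at most $2e^{-3t_j}$. It satisfies all of them with probability at least $1-p^{-A}/2$.

\emph{Step 3: the error.} Work on this event, and let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $E=\widehat\Sigma-\Sigma$. For a given $j$, take net points with $\|E-(F-F')\|\le2\mu_j$, and let $B$ be the corresponding matrix. Its nuclear norm is at most $\|B\|_F^2/(4\mu_j)$. Hence
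\[
\langle B,E\rangle\ge\langle B,F-F'\rangle-\tfrac12\|B\|_F^2=\tfrac12\|B\|_F^2 .
\]
Both $\widehat\Sigma$ and $\Sigma$ satisfy (\ref{feas}), so $\|B\|_F^2\le Ct_j/n$. By Weyl's inequality,
\[
\sum_i\sigma_i^2{\bf 1}\{\sigma_i>6\mu_j\}\le\tfrac94\|B\|_F^2\le Ct_j/n .
\]
Moreover $\sigma_1\le2b/L^2$ and $\mu_J\le C\lambda$. Grouping the singular values dyadically gives
\[
\|E\|_{S_4}^4\le C\frac{b^2t_0}n+C\sum_{j=1}^J\frac{\mu_j^2t_j}n+p(6\mu_J)^4\le C\frac{pd^2\log^3p}{n^2}.
\]
The theorem follows from $\widehat\Theta-\Theta=-\widehat\Theta E\Theta$. \qed

\subsection{Proof of Theorem \ref{clt}}

Condition on the initial estimators, and let $\bar\Gamma=\E D_1$. If $K=2$, then
\begin{equation}\label{mean2}
\bar\Gamma=a_1(\Sigma^{[2]}-\Sigma^{[1]})=\Sigma^{[1]}\Gamma\Sigma^{[2]},\qquad\|\bar\Gamma\|_F\asymp\|\Gamma\|_F .
\end{equation}
In general, with $\Delta_k=\widehat\Theta^{[k]}-\Theta^{[k]}$,
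\begin{equation}\label{meanK}
\bar\Gamma=\Gamma-\sum_ka_k\Delta_k\Sigma^{[k]}\Delta_k,\qquad\|\bar\Gamma-\Gamma\|_F\le C\max_k\|\Delta_k\|_{S_4}^2 .
\end{equation}
Let $\mathcal C$ be the covariance operator of $D_1$ on symmetric matrices. With $V_k=\widehat\Theta^{[k]}\Sigma^{[k]}\widehat\Theta^{[k]}$, we have $\langle B,\mathcal CB\rangle=2\sum_ka_k^2\tr(BV_kBV_k)$. All eigenvalues of $\mathcal C$ thus lie in $[c,C]$, and $\sigma^2:=\tr\mathcal C^2\asymp p^2$.

Let $\widehat Q$ and $\widehat\sigma^2$ be the averages over $s<t$ of $\langle D_s,D_t\rangle$ and of its square, so that $T=\binom{n'}2^{1/2}\widehat Q/\widehat\sigma$. With $h_{st}=\langle D_s-\bar\Gamma,D_t-\bar\Gamma\rangle$,
\begin{equation}\label{hoeff}
\langle D_s,D_t\rangle=h_{st}+\langle\bar\Gamma,D_s+D_t-2\bar\Gamma\rangle+\|\bar\Gamma\|_F^2 .
\end{equation}
It follows that
\begin{equation}\label{varQ}
\E\widehat Q=\|\bar\Gamma\|_F^2,\qquad\operatorname{Var}\widehat Q\le C\big(p^2/n^2+\|\bar\Gamma\|_F^2/n\big).
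\end{equation}

Under $H_0$, Theorem \ref{oracle} and (\ref{mean2})--(\ref{meanK}) give $\|\bar\Gamma\|_F^2=o(p/n)$ with probability tending to one. The last two terms of (\ref{hoeff}) then change $\widehat Q$ by $o_p(p/n)$ and $\widehat\sigma$ by $o_p(p)$. Since $h_{12}$ is a polynomial of degree four in Gaussian variables, hypercontractivity gives $\E h_{12}^4\le C\sigma^4$. Hence $\widehat\sigma/\sigma\to1$ in probability. For the degenerate kernel $h$, Theorem 1 of Hall \cite{Hall} states that $\binom{n'}2^{-1/2}\sigma^{-1}\sum_{s<t}h_{st}\to_D\mathcal N(0,1)$ provided that
\[
(\tr\mathcal C^4+\E h_{12}^4/n')/\sigma^4\to0 .
\]
This ratio is $O(p^{-2}+n^{-1})$, which proves the first claim.

If $\sqrt n\,\delta\to\infty$, then $n\|\bar\Gamma\|_F^2/p\to\infty$ in probability, and so does $n\widehat Q/p$ by (\ref{varQ}). Since $\|\bar\Gamma\|_F^2\le Cp$, we have $\widehat\sigma=O_p(p)$. Thus $T\to\infty$. \qed

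\subsection{Proof of Theorem \ref{sparse}}

\emph{Upper bounds.} As $\delta\le C$, we may assume $n\ge4$. By (\ref{varQ}) and Chebyshev's inequality,
\[
\big|\widehat Q-\|\bar\Gamma\|_F^2\big|\le\tfrac12\|\bar\Gamma\|_F^2+Cp/n
\]
with probability at least $0.99$. For $K=2$, reject when $\widehat Q>Cp/n$ and use (\ref{mean2}). For $K\ge3$, reject when $\widehat Q>Cp(1/n+d^2\log^3p/n^2)$, and use (\ref{meanK}) and Theorem \ref{oracle} with $K2^{-A}\le0.01$.

\medskip
\emph{The lower bound $n^{-1/2}$.} The minimax risk is at least one minus the total variation distance between a mixture of nulls and a mixture of alternatives. We use the following identity, valid for symmetric $H,H'$ whenever the densities exist and the integral is finite:
\begin{equation}\label{affinity}
\int\frac{d\mathcal N(0,I-H)\,d\mathcal N(0,I-H')}{d\mathcal N(0,I)}=\det(I-HH')^{-1/2}.
\end{equation}
Under the null, take every covariance matrix equal to $I$. Under the alternative, replace $\Sigma^{[1]}$ by
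\[
\begin{pmatrix}I&u\Pi\\u\Pi^T&I\end{pmatrix},
\]
where $\Pi$ is a uniform permutation matrix of order $\lfloor p/2\rfloor$ and $u^2=c/n$. Add an independent coordinate if $p$ is odd. The graph has degree one, and $\delta\asymp u$.

Let $N_\ell$ count the cycles of length $\ell$ in a uniform permutation. The joint factorial moments of these counts are at most those of independent Poisson variables with means $1/\ell$. By (\ref{affinity}), the second moment of the likelihood ratio is
\[
\E\prod_\ell(1-u^{2\ell})^{-nN_\ell}\le\exp\sum_{\ell\ge1}\frac{(1-u^{2\ell})^{-n}-1}{\ell}=1+O(c).
\]
Thus $\eps^*\ge c'n^{-1/2}$ for every $K\ge2$.

\medskip
\emph{The lower bound $d\log p/n$.} Let $K\ge3$ and $d_0=\lfloor d/24\rfloor$. If $d_0<\log p$, or if $p$ is bounded, then $d\log p/n\le Cn^{-1/2}$ and we are done. We therefore let $p\to\infty$ with
\[
\log p\le d_0\le\min\{p^{1/5},\,n/\log^2p\}.
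\]
All limits below are uniform in this range. For a small constant $c_0$, set
\[
N=Kn,\qquad r=\Big\lfloor\frac p{8d_0}\Big\rfloor,\qquad P=rd_0,\qquad\rho^2=\frac{c_0\log p}N,\qquad\eta=\frac{d_0\rho^2}{1-\rho^2}.
\]
Take $P$ nodes, called hubs, and a pool of $P$ further nodes divided into sections $I_1,\dots,I_{d_0}$ of size $r$. A configuration $\omega$ assigns to each hub $i$ and each section $l$ a node $j_{il}\in I_l$ and a sign $s_{il}$. Let $\Omega_\omega$ be the matrix of the following quadratic form, in which $v$ is indexed by the hubs and $w$ by the pool:
\[
|v|^2+|w|^2+\frac1{1-\rho^2}\sum_{i,l}\big(\rho^2v_i^2+\rho^2w_{j_{il}}^2-2\rho s_{il}v_iw_{j_{il}}\big).
\]
Its hub block is $(1+\eta)I$. A sample of size $N$ from $\mathcal N(0,\Omega_\omega^{-1})$ consists of a vector $\xi_i\in\R^N$ for each hub and a vector $x_j\in\R^N$ for each pool node. Write $X=(x_j)$. Let $\phi$ be the standard normal law on $\R^N$ conditioned on the ball $\mathbb B=\{|x|^2\le2N\}$.

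The next lemma, proved in the following subsection, says that the hubs can be made to look almost like isolated nodes.

\begin{lem}\label{hubs}
Fix $\kappa\in(0,1/3)$. If $c_0$ is small enough, there is a prior on $\omega$ with the following properties.

(i) Almost surely, $\|\Omega_\omega-I\|\le\kappa$ and every pool node is chosen at most $12d_0$ times.

(ii) The mixture law of $(X,\xi_1,\dots,\xi_P)$ is within $o(1)$ in total variation of a law under which the $\xi_i$ are, given $X$, independent with a common density $f_X$ relative to $\phi$. Under that law, $\|f_X-1\|^2_{L^2(\phi)}\le Cp^{-0.55}$ with probability $1-o(1)$.
\end{lem}

Since $K\ge3$, two coefficients, say $a_1$ and $a_2$, have the same sign. A small non-zero multiple $t$ of $(a_2,-a_1,0,\dots,0)$ satisfies
\begin{equation}\label{tvec}
\sum_ka_kt_k=0,\qquad\gamma:=\sum_ka_kt_k^2\ne0 .
\end{equation}

Give each hub $i$ two slots $(i,1)$ and $(i,2)$. For $\sigma\in\{1,2\}^P$, put hub $i$ in slot $(i,\sigma_i)$ and an isolated standard normal variable in its other slot. This gives a precision matrix $\Omega_{\omega,\sigma}$ of order $3P$. Let $J:\R^{2P}\to\R^{3P}$ be the inclusion of the slot coordinates.

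Draw $\omega,\omega'$ from the prior and $\sigma$ uniformly, all independently. Put $\sigma'_i=3-\sigma_i$ for all $i$ under the null, and $\sigma'=\sigma$ under the alternative. Write $\Omega=\Omega_{\omega,\sigma}$ and $\Omega'=\Omega_{\omega',\sigma'}$. Define $\Theta^{[k]}$ on $\R^{3P}\times\R^{3P}\times\R^{2P}$ by the quadratic form
\begin{equation}\label{embed}
\begin{split}
(y+t_kJz)^T\Omega(y+t_kJz)&+(y'+t_kJz)^T\Omega'(y'+t_kJz)\\
&+\{1-(2+\eta)t_k^2\}|z|^2,
\end{split}
\end{equation}
and pad it with an identity matrix to dimension $p$. Every degree is at most $24d_0\le d$. Condition 1 holds if $\kappa$ and $t$ are small enough in terms of $L$.

Expanding (\ref{embed}) gives $\Theta^{[k]}=G_0+t_kG_1+t_k^2G_2$, where the only non-zero block of $G_2$ is
\[
J^T(\Omega+\Omega')J-(2+\eta)I .
\]
This block vanishes under the null. Under the alternative, it is diagonal with entries $\pm\eta$. Since $\Gamma=\gamma G_2$, we obtain $\delta=0$ in the first case, and $\delta=|\gamma|\eta\sqrt{2P/p}\ge cd\log p/n$ in the second.

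It remains to compare the two mixtures. In population $k$, apply the known bijection $(y,y',z)\mapsto(y+t_kJz,\,y'+t_kJz,\,z)$. The data become $N$ observations with precision matrix $\Omega$, another $N$ with precision matrix $\Omega'$, and independent variables of known law. At a cost of $o(1)$ in total variation, replace both hub-and-pool samples by the laws in Lemma \ref{hubs}(ii), and give the vectors in the unoccupied slots the law $\phi$.

The pools $X,X'$ have the same law under both hypotheses. Given the pools, the $P$ quadruples of slot vectors are independent. Their densities relative to $\phi^{\otimes4}$ under the two hypotheses are
\[
g_0=\tfrac12(f_1f_2'+f_2f_1'),\qquad g_1=\tfrac12(f_1f_1'+f_2f_2').
\]
Here $f_1,f_2$ denote $f_X$ evaluated at the two slots of the first copy, and $f_1',f_2'$ denote $f_{X'}$ evaluated at those of the second. The squared Hellinger distance satisfies
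\[
\int(\sqrt{g_0}-\sqrt{g_1})^2\le\int\frac{(g_0-g_1)^2}{g_0+g_1}
=\frac12\int\frac{(f_1-f_2)^2}{f_1+f_2}\int\frac{(f_1'-f_2')^2}{f_1'+f_2'} .
\]
The first integral on the right is at most $2\int(\sqrt{f_1}-\sqrt{f_2})^2\le8\|f_X-1\|^2_{L^2(\phi)}$, and likewise for the second. So, with probability $1-o(1)$, the squared Hellinger distance between the product laws is $O(Pp^{-1.1})=o(1)$. The minimax risk tends to one, which completes the proof. \qed

\subsection{Proof of Lemma \ref{hubs}}

We generate the data first and the graph afterwards, as in the planting method for random graphs \cite{ACO}. The natural joint law must be truncated. We then use a logarithmic Sobolev inequality to show that the truncation hardly changes the law of the data given the graph.

\emph{Step 1: the kernel.} Let $\psi(\xi,x)$ be the density of $\mathcal N(\rho x,(1-\rho^2)I_N)$ at $\xi$ relative to the standard normal law:
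\[
\psi(\xi,x)=(1-\rho^2)^{-N/2}\exp\Big\{\frac{2\rho\,\xi^Tx-\rho^2|\xi|^2-\rho^2|x|^2}{2(1-\rho^2)}\Big\}.
\]
Put
\[
M=p^{0.01},\qquad R=p^{0.45},\qquad\bar\psi=\min(\psi,M),\qquad\psi_\pm(\xi,x)=\tfrac12\{\bar\psi(\xi,x)\pm\bar\psi(\xi,-x)\}.
\]
We will use that $N\ge\log^3p$, $d_0\rho^2=o(1)$, $r\ge p^{0.8}/9$ and $M^{d_0}\le e^{R/4}$.

For $x\in\mathbb B$ and fixed $b\ge2$, a Gaussian integral gives $\int\psi(\cdot,x)^bd\phi\le2\exp(2b^2N\rho^2)=2p^{2b^2c_0}$. Taking $b$ large and then $c_0$ small, we obtain, uniformly in $x\in\mathbb B$,
\begin{equation}\label{trunc}
\int\psi^2{\bf 1}\{\psi\ge M\}\,d\phi\le p^{-20},\qquad\int\bar\psi(\cdot,x)\,d\phi=1+O(p^{-10}).
\end{equation}
The second relation also uses that the normal laws involved give mass $1-O(e^{-cN})$ to $\mathbb B$.

By Mehler's formula, the operator with kernel $\psi$ multiplies Hermite polynomials of degree $j$ by $\rho^j$. Restricting it to $\mathbb B$ and using (\ref{trunc}), we obtain the following bounds for integral operators on $L^2(\phi)$:
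\begin{equation}\label{mehler}
\|\psi_+-1\|_{\rm op}\le2\rho^2+p^{-10},\qquad\|\psi_-\|_{\rm op}\le2\rho+p^{-10}.
\end{equation}

\emph{Step 2: a joint law.} For $X\in\mathbb B^P$, define
\[
h_l(\xi)=\frac1r\sum_{j\in I_l}\psi_+(\xi,x_j),\qquad Z=\int\prod_lh_l\,d\phi,\qquad f_X=\frac1Z\prod_lh_l .
\]
Under a law $\mathbb Q$, let $X$ have density proportional to $\min(Z^P,e^R)$ relative to $\phi^{\otimes P}$. Given $X$, let the hubs be independent, and let $(\xi_i,(j_{il},s_{il})_l)$ have density
\[
Z^{-1}\prod_l\bar\psi(\xi_i,s_{il}x_{j_{il}})
\]
relative to the product of $\phi$ and the uniform law. Given $X$, each $\xi_i$ then has density $f_X$.

\emph{Step 3: typical pools.} Put $u_l=h_l-1$ and $U=\sum_lu_l$. Call $\xi$ exceptional if $\sum_lu_l(\xi)^2>p^{-0.3}$. Let $\mathcal X$ be the set of pools for which
\begin{enumerate}
\item[(a)] the exceptional set has $\phi$-measure at most $e^{-R}$;
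\item[(b)] $\|U\|^2_{L^2(\phi)}\le R/(2P)$;
\item[(c)] the operator $P^{-1}\sum_j\psi_-(\cdot,x_j)\otimes\psi_-(\cdot,x_j)$ on $L^2(\phi)$ has norm at most $1/d_0$.
\end{enumerate}
We claim that
\begin{equation}\label{typ}
\phi^{\otimes P}(\mathcal X^c)\le e^{-2R}.
\end{equation}
In this step, expectations are taken under $\phi^{\otimes P}$.

For fixed $\xi\in\mathbb B$, the $u_l(\xi)$ are independent with mean $O(p^{-10})$. Hoeffding's lemma gives $\E\exp\{ru_l^2/(2M^2)\}\le2$. Thus $\xi$ is exceptional with probability at most $2^{d_0}\exp(-rp^{-0.32}/2)\le\exp(-cp^{0.48})$. By Fubini's theorem and Markov's inequality, (a) fails with probability at most $e^{-3R}$.

For (b), we use the following consequence of Bousquet's inequality \cite{Bou}. Let $S$ be a sum of i.i.d. centered Hilbert space vectors of norm at most $b$, and let $v=\sup_{\|g\|=1}\operatorname{Var}\langle g,S\rangle$. Then $\|S\|\le2\E\|S\|+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$. For $S=U-\E U$ we have $b\le M/r$ and $\E\|S\|\le Md_0/\sqrt P$. By (\ref{mehler}),
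\[
v\le\frac{d_0^2}P\|\psi_+-1\|_{\rm op}^2=o(1/P).
\]
With $x=3R$, all three terms are $o(\sqrt{R/P})$. So is $\|\E U\|=O(p^{-9})$. Hence (b) fails with probability at most $e^{-3R}$.

By (\ref{mehler}), the mean of the operator in (c) has norm $o(1/d_0)$. By the bounded differences inequality, its Hilbert--Schmidt distance from its mean is at most $CM^2\sqrt{R/P}=o(1/d_0)$, except with probability $e^{-3R}$. This proves (\ref{typ}).

\emph{Step 4: consequences under $\mathbb Q$.} Let $X\in\mathcal X$. At a non-exceptional $\xi$, we have $|U|\le p^{-0.05}$ and $|u_l|\le p^{-0.15}$. Therefore
\[
\prod_lh_l=\exp\{U+O(p^{-0.3})\},\qquad\prod_lh_l\le e^U\le1+U+U^2 .
\]
At an exceptional $\xi$, the product is at most $e^{R/4}$. Also $\int U\,d\phi=O(p^{-9})$ by (\ref{trunc}). Hence $Z\le1+R/(2P)+O(p^{-9})$, and
\begin{equation}\label{onX}
Z^P<e^R,\qquad Z=1+o(1),\qquad\|f_X-1\|^2_{L^2(\phi)}\le Cp^{-0.55}.
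\end{equation}
Under $\phi^{\otimes P}$ the sections are independent, so $\E Z=1+O(p^{-9})$. Moreover $\E Z{\bf 1}_{\mathcal X^c}\le e^{-R}$. Jensen's inequality gives $\E Z^P{\bf 1}_{\mathcal X}\ge1/2$, which bounds the normalizing constant of $\mathbb Q$ from below. With (\ref{typ}), we conclude that
\begin{equation}\label{QX}
\mathbb Q(X\notin\mathcal X)\le2e^{-R}.
\end{equation}

\emph{Step 5: the graph.} Condition on $X\in\mathcal X$. For $j\in I_l$,
\[
\mathbb Q(j_{il}=j\mid X)=\frac1{rZ}\int\psi_+(\cdot,x_j)\prod_{l'\ne l}h_{l'}\,d\phi\le\frac2r .
\]
The degree of $j$ is thus binomial with mean at most $2d_0$. By Chernoff's bound, all pool degrees are at most $12d_0$, except with probability $P2^{-12d_0}=o(1)$.

Let $c_i=\sum_ls_{il}e_{j_{il}}\in\R^P$. Given also $\xi_i=\xi$, the sections are independent, and $c_i$ has one non-zero entry in each. Hence
\[
\E(c_ic_i^T\mid X,\xi)\preceq\operatorname{diag}\{\mathbb Q(j_{il}=j\mid X,\xi)\}+\mu\mu^T,\qquad\mu_j=\frac{\psi_-(\xi,x_j)}{rh_l(\xi)}\quad(j\in I_l).
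\]
Put $\mu^0_j=\psi_-(\xi,x_j)/r$. At a non-exceptional $\xi$, we have $f_X\le2$ and
\[
|\mu-\mu^0|^2\le\frac{4M^2}r\sum_lu_l^2=o(1/r).
\]
By (c), $\|\int\mu^0(\mu^0)^Td\phi\|\le P/(d_0r^2)=1/r$. The exceptional set contributes at most $2d_0e^{-3R/4}$ to $\|\E(c_ic_i^T\mid X)\|$. This norm is therefore at most $C/r$.

The matrix Chernoff bound \cite{Tro} says that a sum of independent positive semidefinite $P\times P$ matrices, each of norm at most $d_0$, has norm above $x$ with probability at most $P2^{-x/d_0}$, provided that $x$ is at least $2e$ times the norm of its mean. Thus $\|\sum_ic_ic_i^T\|\le Cd_0\log p$ with probability $1-o(1)$. On these events,
\[
\|\Omega_\omega-I\|\le C\big(\rho\sqrt{d_0\log p}+d_0\rho^2\big)\le C\sqrt{c_0}\le\kappa .
\]
Call $\omega$ good if it has the two properties in (i). We have shown that $\mathbb Q(\omega\text{ is good})\to1$. As the prior we take the $\mathbb Q$-law of $\omega$ conditioned on being good.

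\emph{Step 6: return to Gaussian data.} Let $Y=(X,\xi_1,\dots,\xi_P)$. For good $\omega$, let $\mathbb G_\omega$ be the law of the Gaussian sample conditioned on $Y\in\mathbb B^{2P}$. All variances are at most $3/2$, so this conditioning costs at most $2Pe^{-cN}=o(1)$ in total variation. Relative to $\phi^{\otimes2P}$, the density of $\mathbb G_\omega$ is proportional to $\prod_{i,l}\psi_{il}$, where $\psi_{il}=\psi(\xi_i,s_{il}x_{j_{il}})$. Consequently
\[
V:=\log\frac{d\mathbb Q(\cdot\mid\omega)}{d\mathbb G_\omega}
=\text{const}-\sum_{i,l}(\log\psi_{il}-\log M)_+-(P\log Z-R)_+ .
\]
On $\mathbb B\times\mathbb B$, the function $\log\psi$ is $C\sqrt{\log p}$-Lipschitz. Hence $\log Z$ is $Cd_0\sqrt{\log p}$-Lipschitz, and $V$ is $p^2$-Lipschitz in $Y$.

By (\ref{onX}), $\nabla V=0$ unless $X\notin\mathcal X$ or some $\psi_{il}\ge M$. Given $X\in\mathcal X$, each event $\{\psi_{il}\ge M\}$ has probability $O(p^{-20})$, by (\ref{trunc}) and the bounds of Step 4. Together with (\ref{QX}), this gives $\E_{\mathbb Q}|\nabla V|^2=o(1)$.

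A Gaussian law whose precision matrix is at least $I/2$, conditioned on a convex set, satisfies the logarithmic Sobolev inequality \cite{BL}. Here it reads
\[
{\rm KL}\big(\mathbb Q(\cdot\mid\omega)\,\big\|\,\mathbb G_\omega\big)\le\E_{\mathbb Q}\big(|\nabla V|^2\mid\omega\big).
\]
Average over good $\omega$ and apply Pinsker's inequality. The Gaussian mixture is then within $o(1)$ of the $\mathbb Q$-law of $Y$. With (\ref{onX}) and (\ref{QX}), this proves (ii). \qed

\subsection{Proof of Theorem \ref{dense}}

Both $\tau^{(m)}$ and $\delta^2$ are averaged under direct sums of tuples, with weights proportional to the dimensions. Any rational weights can be obtained by repeating the summands.

\emph{Proof of part (i).} By a theorem of Chebyshev \cite[Section 4.3]{Mei}, the best uniform approximation of $1/x$ on $[L,1/L]$ by polynomials of degree at most $\ell$ has error $\frac12(L^{-1}-L)q^\ell$. Let $\ell=\lfloor m/2\rfloor$, and let $g$ be the best polynomial. For a tuple of dimension $r$, the quantity $r^{-1/2}\|\sum_ka_kg(\Sigma^{[k]})\|_F$ is determined by $\tau^{(m)}(\Sigma)$. It differs from $\delta(\Sigma)$ by at most $Cq^\ell$. This proves the upper bound.

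For the lower bound, put $L'=L+(1-L)/(2\ell)$. Let $E$ be the error of the best approximation of $1/x$ on $[L',1/L']$ by polynomials of degree less than $\ell$. The same formula gives $cq^\ell\le E\le C$. By the alternation theorem, there is a signed measure $\nu$ of total variation one, supported on points $x_0,\dots,x_\ell$ of this interval, such that
\[
\int x^jd\nu=0\quad(0\le j<\ell),\qquad\int x^{-1}d\nu=E .
\]
Let $\beta=c_1/\ell^2$ and $X=\operatorname{diag}(x_0,\dots,x_\ell)$. For $\theta\in\{-1,0,1\}$, put $\nu_\theta=\beta(|\nu|+\theta\nu)$, and let $u_\theta$ be the vector with entries $\nu_\theta(\{x_j\})^{1/2}$. With $t$ from (\ref{tvec}), define
\[
\Theta_\theta^{[k]}=\begin{pmatrix}1+t_k^2\theta\beta E&-t_ku_\theta^TX^{-1}\\-t_kX^{-1}u_\theta&X^{-1}\end{pmatrix}.
\]
This matrix is within $C\sqrt\beta$ of $1\oplus X^{-1}$ in the spectral norm. Condition 1 therefore holds for small $c_1$. The matrix $\Gamma$ has upper left entry $\gamma\theta\beta E$, and all its other entries vanish.

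The Schur complement of $X^{-1}$ is $b_k=1-t_k^2\beta\int x^{-1}d|\nu|$, which does not depend on $\theta$. The covariance matrices are
\[
\Sigma_\theta^{[k]}=(0\oplus X)+b_k^{-1}v_kv_k^T,\qquad v_k=(1,t_ku_\theta^T)^T .
\]
Expand the trace of a word of length at most $m$. One term is free of $\theta$. Every other term is a constant times a product of factors
\[
v_k^T(0\oplus X)^jv_l={\bf 1}\{j=0\}+t_kt_l\int x^jd\nu_\theta,
\]
whose exponents satisfy $\sum(j+1)\le m$. Each factor is affine in $\theta$, and it is constant when $j<\ell$. At most one factor has $j\ge\ell$, because $m<2\ell+2$. The whole trace is therefore affine in $\theta$. So $\Sigma_1\oplus\Sigma_{-1}$ has the same vector $\tau^{(m)}$ as the null tuple $\Sigma_0$, and
\[
\eps_m\ge\frac{|\gamma|\beta E}{\sqrt{\ell+2}}\ge c\,m^{-5/2}q^{m/2}.
\]

Part (ii) requires two lemmas. The first shows that, with three or more populations, (\ref{null}) imposes no equation on the moments. Let $\mathcal E$ be the space of vectors indexed by the words of length $1,\dots,m$ that are invariant under rotation and reversal of words. It contains every $\tau^{(m)}(\Sigma)$.

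\begin{lem}\label{open}
If $K\ge3$ and $m\ge2$, the vectors $\tau^{(m)}(\Sigma)$ of null tuples fill a ball in $\mathcal E$.
\end{lem}

\begin{proof}
Let $\mathcal S=\{s\in(L,1/L)^K:\sum_ka_k/s_k=0\}$. Since $K\ge3$ and no $a_k$ vanishes, the hyperplane $a^\perp$ contains a vector $y$ with distinct coordinates. The curve $x\mapsto(1/(1+xy_k))_k$ lies in $\mathcal S$ for small $x$. Its Taylor coefficients at zero form a Vandermonde system, so $\mathcal S$ spans $\R^K$.

Let $\mathcal U$ be the set of null tuples of dimension $m$ with eigenvalues in $(L,1/L)$. In terms of the precision matrices, it is an open convex subset of a linear space. Suppose that $c\in\mathcal E$ and that $\sum_wc_w\tau_w$ is constant on $\mathcal U$. We show that $c=0$.

Choose $s^1,\dots,s^m\in\mathcal S$, and put $\Lambda_k=\operatorname{diag}(s_k^1,\dots,s_k^m)$. For symmetric $H$ near $I$, the tuple $(H^{1/2}\Lambda_kH^{1/2})_k$ belongs to $\mathcal U$. The polynomial
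\[
H\mapsto\sum_wc_w\tr(\Lambda_{w_1}H\cdots\Lambda_{w_{|w|}}H)
\]
is therefore constant. Consider its coefficient of $H_{12}H_{23}\cdots H_{\ell1}$, read as $H_{11}$ for $\ell=1$ and as $H_{12}^2$ for $\ell=2$. By the invariance of $c$, this coefficient is a positive multiple of
\[
\sum_{|w|=\ell}c_w\,s^1_{w_1}\cdots s^\ell_{w_\ell}.
\]
This multilinear form vanishes on $\mathcal S^\ell$, and hence everywhere. Thus $c=0$.

It follows that the ranges of the differentials of $\tau^{(m)}$ at finitely many points of $\mathcal U$, say $b$ points, span $\mathcal E$. The map $(\Sigma_1,\dots,\Sigma_b)\mapsto\tau^{(m)}(\Sigma_1\oplus\dots\oplus\Sigma_b)$ is a submersion there, so its image contains a ball.
\end{proof}

\begin{lem}\label{rotate}
Let $\Sigma,\Sigma'$ be tuples of dimension $r$ with $\tau^{(m-1)}(\Sigma)=\tau^{(m-1)}(\Sigma')$. Let $\mathbb P_\Sigma$ be the law of the data when the covariance matrices are $O(\Sigma^{[k]}\oplus L^{-1}I_{p'-r})O^T$, with a common Haar orthogonal matrix $O$. There are $c,C$, depending on $r,m,K,L$, such that for $n\le cp'$,
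\[
{\rm TV}(\mathbb P_\Sigma,\mathbb P_{\Sigma'})\le C(n/p')^{m/2}.
\]
\end{lem}

\begin{proof}
Put $H_k=I-L\Sigma^{[k]}$, so that $0\preceq H_k\preceq(1-L^2)I$, and define $H_k'$ in the same way. Take likelihood ratios relative to the law with all covariance matrices equal to $L^{-1}I$. By (\ref{affinity}), the inner product of the two ratios is
\[
F(H,H')=\E\prod_k\det(I_r-H_kVH_k'V^T)^{-n/2},
\]
where $V$ is the upper left $r\times r$ block of a Haar matrix. Write $F=\sum_{j\ge0}F_j$, where the polynomial $F_j$ is homogeneous of degree $j$ in each argument.

Each $F_j$ is invariant under simultaneous orthogonal conjugation of the matrices in either argument. By \cite[Theorem 7.1]{Pro}, such an invariant of degree $j$ is a polynomial in the traces of words of length at most $j$. These traces agree for $H$ and $H'$ when $j<m$. Hence all terms with $j<m$ cancel in
\[
F(H,H)-2F(H,H')+F(H',H'),
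\]
which is the squared $L^2$ distance between the likelihood ratios.

The eigenvalues of $H_kVH_k'V^T$ lie in $[0,x]$, where $x=(1-L^2)^2\|V\|^2$. The series under the expectation is thus dominated term by term by that of $(1-x)^{-b}$, where $b=Knr/2$. Its terms of order at least $m$ sum to at most
\[
\binom{b+m-1}mx^m(1-x)^{-b-m}\le C(nx)^me^{Cnx}.
\]
The entries of $\sqrt{p'}\,V$ are uniformly sub-Gaussian, so $\E\exp(c'p'x)\le2$. For $n\le cp'$, the expectation of the last display is therefore at most $C(n/p')^m$. The same bound applies to $F(H,H)$ and $F(H',H')$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\emph{Proof of part (ii), upper bound.} Let $m=m(\eps)$. Constants may now depend on $\eps$. By Lemma \ref{open}, null tuples realize a ball in $\mathcal E$ with some center $u_0$ and radius $g$. Choose a rational $s\in(0,1)$ with $\sqrt{1-s}\,\eps>\eps_m$.

Let $v_0$ be the moment vector of a null tuple, and $v_1$ that of a tuple with $\delta\ge\eps$. We claim that $|v_1-v_0|\ge sg$. Otherwise $u=u_0+(1-s)(v_1-v_0)/s$ lies in the ball, and
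\[
su_0+(1-s)v_1=su+(1-s)v_0 .
\]
Direct sums realize the right side by a null tuple, and the left side by a tuple with $\delta\ge\sqrt{1-s}\,\eps$. This contradicts the definition of $\eps_m$. It therefore suffices to estimate $\tau^{(m)}$ with error less than $sg/2$.

Split each sample into $m$ parts. Estimate $\tau_w$ by replacing the $i$th factor of the word by the sample covariance matrix of the $i$th part of its population. The error is a sum of terms $p^{-1}\tr(W_1B_1\cdots W_jB_j)$ with $1\le j\le m$. Here the $W_i$ are independent centered sample covariance matrices, and the $B_i$ are deterministic with $\|B_i\|\le C$.

For every matrix $B$, we have $\E\{\tr(W_iB)\}^2\le C\|B\|_F^2/n$. So the second moment of each term does not decrease when the $W_i$ are replaced, one at a time, by $\sqrt{C/n}\,G_i$, where the $G_i$ have independent standard normal entries. Since
\[
\E\{\tr(G_1B_1\cdots G_jB_j)\}^2=\prod_i\|B_i\|_F^2\le Cp^j,
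\]
the mean squared error is at most $Cp^{-2}\sum_{j=1}^m(p/n)^j$. This is as small as we wish when $n\ge C'p^{1-2/m}$ with $C'$ large.

\emph{Proof of part (ii), lower bound.} There is nothing to prove if $m=2$. If $m\ge3$, then $\eps<\eps_{m-1}$. So there are tuples $\Sigma,\Sigma'$ of a common dimension $r$, with equal $\tau^{(m-1)}$, such that $\delta(\Sigma)=0$ and $\delta(\Sigma')>\eps$. Fix $s>0$ with $\sqrt{1-2s}\,\delta(\Sigma')>\eps$, and let $b=\lfloor(1-s)p/r\rfloor$.

For $0\le j\le b$, form the direct sum of $j$ copies of $\Sigma'$, of $b-j$ copies of $\Sigma$, and of $L^{-1}I_{p-br}$. Conjugate it by a Haar matrix, and let $\mathbb P_j$ be the law of the data. Then $\mathbb P_0$ is a mixture of nulls. For large $p$, $\mathbb P_b$ is a mixture of alternatives with $\delta\ge\eps$.

Consecutive direct sums differ in one block. That block and the identity part together occupy $p'\ge sp$ coordinates. By Haar invariance, we may first rotate these coordinates by an independent Haar matrix. Hence $\mathbb P_j$ and $\mathbb P_{j+1}$ are the images of the two laws in Lemma \ref{rotate} under the same Markov kernel. Summing over $j$, we obtain for $n\le cp$
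\[
{\rm TV}(\mathbb P_0,\mathbb P_b)\le Cp(n/p)^{m/2}.
\]
This is at most $1/2$ when $n\le c'p^{1-2/m}$, and it tends to zero when $n=o(p^{1-2/m})$. \qed

\subsection{Proofs of the corollaries}

The first claim of Corollary \ref{threshold} follows directly from (\ref{rate}). For the second, note that $\eps^*$ is non-decreasing in $d$, and apply the lower bound with $\min\{d,\lfloor\sqrt n\rfloor\}$ in place of $d$.

For Corollary \ref{systems}, the lower bound $cn^{-1/2}$ follows as before, by perturbing a population whose column in $\mathcal A$ is non-zero. Suppose that $\ker\mathcal A$ comes from a partition. Then $\delta$ is comparable to the largest value of $\|\Theta^{[k]}-\Theta^{[l]}\|_F/\sqrt p$ with $k,l$ in the same block. Applying the two-sample test to each such pair gives the rate $n^{-1/2}$.

Otherwise $\ker\mathcal A$ is not closed under coordinatewise squaring. Indeed, a subspace of $\R^K$ that contains the constants and is closed under squaring is a unital subalgebra, and every such subalgebra comes from a partition. So there is a vector $t$ with $\mathcal At=0$ and $\mathcal A(t_k^2)_k\ne0$. This is the analogue of (\ref{tvec}), which is the only property of $t$ used in (\ref{embed}) and in the proof of Theorem \ref{dense}(i). The lower bound in (\ref{rate}) therefore holds. The tuples constructed for Theorem \ref{dense}(i), inserted in the lower bound argument for part (ii), give the lower bound in (\ref{exponent}). The upper bounds follow by testing the rows of $\mathcal A$ separately. \qed

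\end{document}
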